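\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\OO}{{\rm O}}
\newcommand{\SO}{{\rm SO}}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bN}{{\bf N}}

\title{The Contraction Width of Tensor Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

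\begin{document}
\maketitle

\begin{abstract}
The polynomial features of an $n\times n\times n$ tensor that are invariant under orthogonal changes of basis in each mode are spanned by colored Brauer diagrams. The cost of evaluating a diagram is governed by its width, which is the largest order of an intermediate tensor in the best order of contraction. We show that every diagram, however large, is a linear combination of diagrams of width $O(n^2)$. This is optimal: the least width that suffices to span the invariants of degree at most $d$ is $\Theta(\min\{d,n^2\})$. We also determine what can be gained from intermediate results of low rank. To generate the invariant ring by invariant multilinear forms in hierarchical Tucker format, rank $2^{\Theta(n^2)}$ is necessary and sufficient. The upper bound on the width holds for all tensor networks of bounded degree and bond dimension $n$.
\end{abstract}

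\section{Introduction}\label{sec:1}
Features of tensor data should not depend on the orthonormal bases in which the data was recorded. For a matrix $A$, the polynomial features with this property are generated by the traces of the powers of $AA^T$. To compute them, one never has to store anything larger than a matrix. For tensors of order $3$ the situation is different. Tokcan, Gryak, Najarian and Derksen \cite{TGND} describe the polynomial features by colored Brauer diagrams, and they show on examples that larger diagrams call for intermediate tensors of higher order. They close by proposing to reduce this cost with intermediate results of low rank.

In this paper we determine how large the intermediate results have to be. A single diagram with $d$ vertices may need intermediate tensors of order proportional to $d$. In fixed dimension, however, the diagrams satisfy linear relations. We show that these relations put a ceiling on the order, and that for $n\times n\times n$ tensors the ceiling is $\Theta(n^2)$.

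Section~\ref{sec:2} contains the background on diagrams and representations. In Section~\ref{sec:3} we show that invariant tensors can be split into two halves that are joined by few edges (Theorem~\ref{thm:split}). In Section~\ref{sec:4} we apply this recursively to rewrite every tensor network in terms of narrow networks (Theorem~\ref{thm:networks}). Section~\ref{sec:5} contains the lower bounds and the main result (Theorem~\ref{thm:main}).

\subsection{Notation and preliminaries}
Let $E_i=\R^{n_i}$ with $n_1\leq n_2\leq\dots\leq n_k$, and put
\[
V=E_1\otimes\cdots\otimes E_k,\qquad H=\OO(n_1)\times\cdots\times\OO(n_k).
\]
We write $\R[V]_d$ for the homogeneous polynomials of degree $d$ on $V$, and $\R[V]^H$ for the ring of invariants. We identify each Euclidean space with its dual. The Frobenius norm is $\|\cdot\|$ and the spectral norm of a matrix is $\|\cdot\|_\sigma$.

A {\em colored Brauer diagram} $\bD$ on $d$ vertices consists of $k$ perfect matchings of the vertices, one in each of the colors $1,\dots,k$. Place a tensor from $V$ at each vertex and contract the $i$-th indices along the edges of color $i$. This defines an invariant multilinear form $\cT_\bD\in(V^{\otimes d})^H$ and an invariant polynomial $\cP_\bD(\cT)=\cT_\bD\cdot\cT^{\otimes d}$. The polynomials $\cP_\bD$ span $\R[V]^H$ (see \cite{TGND} and Theorem~\ref{thm:FFT}).

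A {\em contraction tree} on a finite set is a rooted binary tree whose leaves are the elements of that set. For a node $t$, let $A_t$ be the set of leaves below $t$. If we evaluate $\bD$ along a contraction tree on its vertices, then the intermediate tensor at $t$ has one index for every edge with exactly one end in $A_t$. We say that such an edge {\em leaves} $A_t$. The {\em width} of $\bD$ is the minimum, over all contraction trees, of the largest number of edges that leave a set $A_t$. This is the carving width of \cite{ST}. For graphs of bounded degree it agrees with the treewidth up to a constant factor \cite{Bienstock}, and it governs the cost of contracting a tensor network \cite{MS}.

\subsection{The width of invariant features}
Let $w_d(V)$ be the least $w$ such that every invariant of degree at most $d$ is a linear combination of a constant and polynomials $\cP_\bD$ with $\bD$ of width at most $w$. For $p\times q\times r$ tensors with $p\leq q\leq r$ and for $d\geq2$ we prove that
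\begin{equation}\label{eq:introwidth}
c\min\{d,p^2\}\ \leq\ w_d(V)\ \leq\ C\min\{d,q^2\},
\end{equation}
where $c,C>0$ are absolute constants. So $w_d(V)$ is determined up to a constant factor whenever the two smallest dimensions are comparable. Theorem~\ref{thm:main} gives the corresponding statement for every order $k\geq 3$.

The earlier bounds that we know of are far apart. For $n\times n\times n$ tensors, the degree bound of Derksen \cite{Derksen} shows that diagrams with $2^{O(n^2)}$ vertices generate $\R[V]^H$. This gives exponential width and doubly exponential memory. One should not expect a polynomial width from degree bounds, because exponential degrees are necessary for closely related actions \cite{DM,MCF}. In the other direction, diagrams with at most $2n$ vertices are linearly independent. Applied to expander graphs, this only shows that width $\Omega(n)$ is needed. Explicit bases of tensor invariants are known for a single classical group \cite{EH}, but they restrict each color separately and do not bound the width of the whole diagram.

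\subsection{Intermediate results of low rank}
An intermediate tensor of high order may lie in a small subspace, and then it can be stored in compressed form. For $\cM\in V^{\otimes d}$ and $A\subseteq\{1,\dots,d\}$, let $\rk_A(\cM)$ be the rank of the flattening of $\cM$ with the factors in $A$ as rows. The {\em tree rank} of $\cM$ is the minimum of $\max_t\rk_{A_t}(\cM)$ over all contraction trees. This is the hierarchical Tucker rank of \cite{HK,Grasedyck}, for the best tree. A form has tree rank at most $\rho$ exactly when it can be evaluated along some tree by bilinear steps in which all intermediate vectors have length at most $\rho$.

Let $\rho(V)$ be the least $\rho$ such that $\R[V]^H$ is generated by polynomials $\cT\mapsto\cM\cdot\cT^{\otimes d}$, where $\cM$ is $H$-invariant and has tree rank at most $\rho$. Here $\cM$ need not be a diagram. For $n\times n\times n$ tensors with $n\geq2$ we prove that
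\begin{equation}\label{eq:introrank}
2^{cn^2}\ \leq\ \rho(V)\ \leq\ 2^{Cn^2}.
\end{equation}
So compression reduces the memory $n^{O(n^2)}$ given by (\ref{eq:introwidth}) to $2^{O(n^2)}$, and no further. For large $n$ the lower bound holds in a strong form. In some degree $O(n^2)$, the forms of tree rank at most $2^{cn^2}$ span only an exponentially small fraction of the dimension of the invariants (Proposition~\ref{prop:fraction}).

\subsection{Splitting invariant tensors}
For a torus, invariants come from lists of weights that add up to zero. Such a list can be divided into two halves with small sums, by classical results on balancing vectors (see \cite{Barany}). We need an analogue for the orthogonal group, with the right dependence on $n$.

We divide the vertices at random and let the group act on one part only. The average of the resulting operators is a tensor product of cosines. Products of cosines are familiar from discrepancy theory \cite{HR}. In our setting the average is positive on invariant tensors whenever the group element is close to the identity {\em in the spectral norm}. To conclude from this that a small representation occurs, we use a test function in the manner of Yudin \cite{Yudin}, Friedman and Tillich \cite{FT}, and Navon and Samorodnitsky \cite{NS}. The recursion that follows is the usual one for building tree decompositions from separators \cite{RS}.

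The lower bound compares two Hilbert series at a point $t$ of order $1/n$. A transition of the Hilbert series of tensor invariants at this scale was observed in physics by Beccaria and Tseytlin \cite{BT}.

\section{Diagrams and networks}\label{sec:2}
\subsection{Representations of the orthogonal group}\label{sec:reps}
We recall some standard facts (see \cite[\S3.3 and \S10.2]{GW}). Let $E=\R^n$. The irreducible representations $[\lambda]$ of $\OO(n)$ are indexed by the partitions $\lambda$ whose first two columns have total length at most $n$. They are defined over $\R$ and stay irreducible over $\C$, so the irreducible representations of $H$ are their tensor products. The representation $[\lambda]$ occurs in $E^{\otimes|\lambda|}$, and only those with $|\lambda|\leq s$ occur in $E^{\otimes s}$.

For $a<b$ let $X_{ab}=\e_a\e_b^T-\e_b\e_a^T$. The {\em Casimir operator} of a representation is the action of $-\sum_{a<b}X_{ab}^2$. It is positive semidefinite and commutes with the group. Every irreducible representation is $[\lambda]$ or $[\lambda]\otimes\det$ for some $\lambda$ with at most $n/2$ rows. On both, the Casimir operator is the scalar $\sum_j\lambda_j(\lambda_j+n-2j)$.

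\begin{lemma}\label{lem:casimir}
An irreducible representation of $\OO(n)$ with Casimir eigenvalue $\gamma$ occurs in $E^{\otimes s}$ for some $s\leq n+\sqrt{n\gamma/2}$.
\end{lemma}
\begin{proof}
With $\lambda$ as above we have $\gamma\geq\sum_j\lambda_j^2\geq2|\lambda|^2/n$. Also, $\det$ occurs in $E^{\otimes n}$.
\end{proof}

\subsection{Networks}
We need graphs that are slightly more general than colored Brauer diagrams. A {\em site} $j$ has a finite list of {\em legs}, each with a color in $\{1,\dots,k\}$. Colors may be repeated. Let $V_j$ be the tensor product with one factor $E_i$ for each leg of color $i$. For a set $A$ of sites, put $V_A=\bigotimes_{j\in A}V_j$.

A {\em network} $\bN$ on a set $J$ of sites is a perfect matching of all the legs in which matched legs have the same color. Contraction along the matching defines a tensor $\cT_\bN\in V_J^H$. The width of a network is defined as for diagrams, using contraction trees on $J$. A colored Brauer diagram is a network in which each site has one leg of each color.

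\begin{theorem}[First Fundamental Theorem \cite{GW}]\label{thm:FFT}
The space $V_J^H$ is spanned by the tensors $\cT_\bN$, where $\bN$ is a network on $J$.
\end{theorem}

Let $F$ be a tensor product of spaces $E_i$ and let $A\subseteq J$. For $\cX\in V_A\otimes F$ and $\cY\in V_{J\setminus A}\otimes F$, we write $\cX\bullet\cY\in V_J$ for the contraction along $F$. Suppose that $\cX$ and $\cY$ come from networks, with the factors of $F$ regarded as sites with one leg. Then $\cX\bullet\cY$ is a multiple of the tensor of the network obtained by gluing. Each closed loop of color $i$ contributes a factor $n_i$.

\begin{example}
Let $k=3$. The three connected diagrams on $4$ vertices that have double edges have width $3$. The tetrahedron has width $4$. This agrees with the evaluations in \cite[\S3.3]{TGND}, where the tetrahedron needs an intermediate tensor of order $4$.
\end{example}

\begin{example}
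Let $n_1=2$, and choose three edges $a_1b_1$, $a_2b_2$, $a_3b_3$ of color $1$ in a diagram. For a permutation $\sigma$ of $\{1,2,3\}$, let $\bD_\sigma$ be the diagram in which $a_j$ is joined to $b_{\sigma(j)}$ instead. Then $\sum_\sigma\operatorname{sgn}(\sigma)\cT_{\bD_\sigma}=0$, because a $3\times3$ matrix of inner products of vectors in a plane is singular. Relations like this one allow a wide diagram to be a combination of narrow ones.
\end{example}

\subsection{Width and tree rank}\label{sec:rank}
For $\cM\in V^{\otimes d}$, let $U_A$ be the smallest subspace of $V^{\otimes A}$ with $\cM\in U_A\otimes V^{\otimes A^c}$. Its dimension is $\rk_A(\cM)=\rk_{A^c}(\cM)$. If $\cM$ is invariant, then $U_A$ is $H$-stable. For disjoint sets $A$ and $B$ we have
\begin{equation}\label{eq:nested}
U_{A\cup B}\subseteq U_A\otimes U_B.
\end{equation}
If $B_1,\dots,B_m$ is a partition of $\{1,\dots,d\}$, then $\cM\in U_{B_1}\otimes\cdots\otimes U_{B_m}$.

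Two contraction trees can be joined at a new root. So disjoint unions of diagrams do not increase the width, and tensor products of forms do not increase the tree rank. The polynomials that come from diagrams of width at most $w$, or from invariant forms of tree rank at most $\rho$, therefore span a subalgebra together with the constants. For these families, spanning and generating are the same.

\begin{lemma}\label{lem:compress}
Suppose that $\bD$ has a contraction tree in which at most $w$ edges leave each set $A_t$. Suppose also that, whenever $t$ is not a leaf, the colors of these edges lie in a set $I$. Put $M=\sum_{i\in I}n_i^2$. Then $\cT_\bD$ is a sum of $H$-invariant forms of tree rank at most $\max\{\dim V,\binom{M+w}{w}\}$.
\end{lemma}
\begin{proof}
Let $F_t$ be the tensor product with one factor $E_i$ for each edge of color $i$ that leaves $A_t$. So $F_t=V$ at a leaf and $F_t=\R$ at the root. If $t$ has children $t'$ and $t''$, then contracting the edges between $A_{t'}$ and $A_{t''}$ gives an equivariant map $F_{t'}\otimes F_{t''}\to F_t$. The composition of all these maps is $\cT_\bD$.

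At each node $t$ that is not a leaf, write the identity of $F_t$ as a sum of orthogonal projections onto irreducible subrepresentations, and expand. Every term is invariant. Its flattening at $A_t$ factors through an irreducible $U\subseteq F_t$.

Fix a nonzero $v\in U$, and send $u\in U$ to the function $h\mapsto (hv)\cdot u$ on $H$. This linear map is injective because $U$ is irreducible. Its values are polynomials of degree at most $w$ in $M$ matrix entries. Hence $\dim U\leq\binom{M+w}{w}$.
\end{proof}

\section{Splitting an invariant tensor}\label{sec:3}
\subsection{A test function on the rotation group}
A skew-symmetric matrix $X$ acts on functions on $\SO(n)$ by $(Xu)(g)=\frac{d}{d\tau}u(ge^{\tau X})|_{\tau=0}$. Let $L=\sum_{a<b}X_{ab}^2$ be the Laplacian, and put
\[
B_n(\eta)=\{g\in\SO(n):\|g-I\|_\sigma\leq\eta\}.
\]

\begin{lemma}\label{lem:test}
Let $n\geq2$ and $0<\eta\leq1$. There is a $C^2$ function $u\geq0$ on $\SO(n)$ with $u(I)>0$ that vanishes outside $B_n(\eta)$ and satisfies
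\[
Lu\geq-\mu_n u,\qquad\mbox{where }\ \mu_n=72\,\eta^{-6}n^3.
\]
\end{lemma}
\begin{proof}
The matrix
\[
Q(g)=\eta^2I-(g-I)^T(g-I)=g+g^T-(2-\eta^2)I
\]
is symmetric and commutes with $g$. Let $\Omega\subseteq B_n(\eta)$ be the open set on which it is positive definite. Put $m=\lceil2n/\eta^2\rceil$, so that $4\leq m\leq3n/\eta^2$. Define $u=(\det Q)^m$ on $\Omega$ and $u=0$ elsewhere. Since $\det Q$ vanishes on the boundary of $\Omega$, the function $u$ is $C^2$, and $Lu=0$ outside $\Omega$.

Fix $g\in\Omega$ with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_n}$, and put $x_j=2-2\cos\theta_j\in[0,\eta^2)$. The matrix $R=Q(g)^{-1}$ has eigenvalues $r_j=1/(\eta^2-x_j)\geq1$. With $\phi=\log\det Q$ we have
\begin{equation}\label{eq:Lu}
\frac{Lu}{u}=m^2\sum_X(X\phi)^2+m\sum_XX^2\phi,
\end{equation}
where $X$ runs over the matrices $X_{ab}$.

The derivative of $Q$ along $X$ is $Y=gX+(gX)^T$. So $X\phi=\tr(RY)=\tr(R(g-g^T)X)$. The matrix $R(g-g^T)$ is skew-symmetric with singular values $2r_j|\sin\theta_j|$. Therefore
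\begin{equation}\label{eq:grad}
\sum_X(X\phi)^2=2\|R(g-g^T)\|^2=2\sum_jx_j(4-x_j)r_j^2\geq6\sum_jx_jr_j^2.
\end{equation}

Differentiating again gives
\[
X^2\phi=\tr\big(R(gX^2+X^2g^T)\big)-\tr(RYRY).
\]
As matrices, $\sum_XX^2=-(n-1)I$. So the first terms add up to $-2(n-1)\sum_jr_j\cos\theta_j$, which is at least $-2n\sum_jr_j^2$. Because $g$ is orthogonal and commutes with $R$, we have
\[
\tr(RYRY)=\|R^{1/2}YR^{1/2}\|^2\leq4\|R^{1/2}XR^{1/2}\|^2=-4\tr\big((RX)^2\big)\leq4\|RX\|^2.
\]
Moreover $\sum_X\|RX\|^2=(n-1)\sum_jr_j^2$. Hence $\sum_XX^2\phi\geq-6n\sum_jr_j^2$. Together with (\ref{eq:Lu}) and (\ref{eq:grad}), this gives
\[
\frac{Lu}{u}\geq6m\sum_j(mx_j-n)r_j^2.
\]
A term with $x_j\geq\eta^2/2$ is nonnegative. In every other term $r_j\leq2/\eta^2$, so the term is at least $-4n/\eta^4$. We get $Lu/u\geq-24mn^2/\eta^4\geq-\mu_n$.
\end{proof}

\subsection{The splitting theorem}
For an integer $\Delta\geq 1$ we put
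\begin{equation}\label{eq:constants}
\beta=12\sqrt{k+3}\,(\Delta+3)^3,\qquad M=n_1^2+\cdots+n_k^2.
\end{equation}

\begin{theorem}\label{thm:split}
Let $J$ be a finite set of sites with at most $\Delta$ legs each, and let $J$ be the disjoint union of $J_1$ and $J_2$. Then $V_J^H$ is spanned by contractions $\cX\bullet\cY$ with $\cX\in(V_A\otimes F)^H$ and $\cY\in(V_{J\setminus A}\otimes F)^H$, where
\begin{enumerate}
\item $A\subseteq J$ satisfies $\big|\,|A\cap J_l|-\frac12|J_l|\,\big|\leq\beta$ for $l=1,2$;
\item $F$ is a tensor product of at most $\beta M$ of the spaces $E_i$, with repetitions allowed.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi\in V_J^H$ be a unit vector. It suffices to find such a contraction that is not orthogonal to $\psi$. Put $\eta=1/(\Delta+3)$.

\medskip\noindent{\em Step 1: a representation that records all splittings.}
Let $K$ be the product of the groups $\SO(n_i)$ with $n_i\geq2$ and two more copies of $\SO(2)$. We write its elements as $(g,\theta_1,\theta_2)$, where $g\in H$ and $\theta_1,\theta_2$ are angles. For $A\subseteq J$, let $g_A$ act as $g$ on the sites in $A$ and as the identity on the other sites. Put $\delta_l(A)=|A\cap J_l|-|J_l\setminus A|$. Then
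\[
\pi_A(g,\theta_1,\theta_2)=e^{i\theta_1\delta_1(A)+i\theta_2\delta_2(A)}\,g_A
\]
is a unitary representation of $K$ on $V_J\otimes\C$. Let $\pi$ be the direct sum of the $\pi_A$ over all $A\subseteq J$, and let $\Psi$ be the vector with component $2^{-|J|/2}\psi$ in every summand. For $z\in K$ define $\chi(z)=\langle\pi(z)\Psi,\Psi\rangle$.

\medskip\noindent{\em Step 2: $\chi(z)>0$ if every component of $z$ is within $2\eta$ of the identity in the spectral norm.}
The eigenvalues of such a component have arguments in $[-\pi\eta,\pi\eta]$. So $|\theta_l|\leq\pi\eta$, and $g=e^\xi$, where the components of $\xi$ are skew-symmetric with spectral norm at most $\pi\eta$. On $V_j\otimes\C$, the element $\xi$ acts as $iZ_j$ with $Z_j$ Hermitian and $\|Z_j\|_\sigma\leq\Delta\pi\eta$. Write $\vartheta_j=\theta_l$ for $j\in J_l$. Summing over all subsets gives
\[
2^{-|J|}\sum_{A\subseteq J}\pi_A(z)=\bigotimes_{j\in J}\frac{e^{i\vartheta_j}e^{iZ_j}+e^{-i\vartheta_j}}{2}
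=\bigotimes_{j\in J}e^{iZ_j/2}\cos\big(\tfrac12Z_j+\vartheta_j\big).
\]
The operator $\bigotimes_je^{iZ_j/2}$ is the action of $e^{\xi/2}\in H$ on all of $V_J$, so it fixes $\psi$. Therefore
\[
\chi(z)=\Big\langle\bigotimes_{j\in J}\cos\big(\tfrac12Z_j+\vartheta_j\big)\psi,\ \psi\Big\rangle.
\]
We have $\|\frac12Z_j+\vartheta_j\|_\sigma\leq(\Delta+2)\pi\eta/2<\pi/2$. So each cosine is positive definite, and $\chi(z)>0$.

\medskip\noindent{\em Step 3: a small Casimir eigenvalue.}
On each factor $\SO(n)$ of $K$ take the function from Lemma~\ref{lem:test}, and let $u$ be the product of these functions. Let $\mathcal L$ be the sum of the operators $L/\mu_n$ over the factors. There are at most $k+2$ factors, so
\[
f:=\mathcal Lu+(k+3)u\ \geq\ u\ \geq\ 0.
\]
Both $f$ and $u$ vanish outside the product of the sets $B_n(\eta)$. Write $\pi(f)=\int_Kf(z)\pi(z)\,dz$, with Haar measure. If $y$ and $z$ lie in that product, then Step~2 applies to $y^{-1}z$. Hence
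\begin{equation}\label{eq:positive}
\langle\pi(f)\Psi,\pi(u)\Psi\rangle=\int_K\int_Kf(z)u(y)\chi(y^{-1}z)\,dz\,dy>0.
\end{equation}

Let $\mathcal C$ be the sum, over the factors of $K$, of the Casimir operator of $\pi$ divided by $\mu_n$. It commutes with $\pi(K)$. Integration by parts gives $\pi(\mathcal Lu)=-\mathcal C\pi(u)$. So (\ref{eq:positive}) says that
\[
\big\langle(k+3-\mathcal C)\,\pi(u)\Psi,\ \pi(u)\Psi\big\rangle>0.
\]
Thus $\pi(u)\Psi$ has a nonzero component in an eigenspace of $\mathcal C$ with eigenvalue less than $k+3$. The operator $\pi(u)$ preserves the eigenspaces of $\mathcal C$, so $\Psi$ has such a component too.

\medskip\noindent{\em Step 4: the contraction.}
For an irreducible representation $U=U_1\otimes\cdots\otimes U_k$ of $H$, let $P_{A,U}$ be the orthogonal projection of $V_A$ onto its isotypic component of type $U$. Let $\gamma_i$ be the Casimir eigenvalue of $U_i$. In the summand $\pi_A$, the operator $\mathcal C$ acts on the image of $P_{A,U}\otimes I$ as the scalar
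\[
\sum_{i:\,n_i\geq2}\frac{\gamma_i}{\mu_{n_i}}+\frac{\delta_1(A)^2+\delta_2(A)^2}{\mu_2}.
\]
By Step~3, there are $A$ and $U$ for which this scalar is less than $k+3$ and $(P_{A,U}\otimes I)\psi\neq0$.

It follows that $|\delta_l(A)|\leq\sqrt{(k+3)\mu_2}=2\beta$, which is condition 1. By Lemma~\ref{lem:casimir}, $U_i$ occurs in $E_i^{\otimes s_i}$ for some
\[
s_i\leq n_i+\sqrt{(k+3)n_i\mu_{n_i}/2}=n_i+\tfrac12\beta n_i^2\leq\beta n_i^2.
\]
(If $n_i=1$, then $\gamma_i=0$ and the bound holds as well.) So $U$ occurs in $F=\bigotimes_iE_i^{\otimes s_i}$, and $F$ satisfies condition 2.

Decompose the image of $P_{A,U}$ into orthogonal copies of $U$. This gives $P_{A,U}=\sum_a\varphi_a\varphi_a^T$, where each $\varphi_a:F\to V_A$ is an equivariant partial isometry. View $\varphi_a$ as a tensor $\cX_a\in(V_A\otimes F)^H$, and put $\cY_a=(\varphi_a^T\otimes I)\psi$, which is invariant. Then
\[
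\sum_a(\cX_a\bullet\cY_a)\cdot\psi=\|(P_{A,U}\otimes I)\psi\|^2>0.
\]
So one of the contractions $\cX_a\bullet\cY_a$ is not orthogonal to $\psi$.
\end{proof}

\section{Networks of small width}\label{sec:4}
\subsection{Rewriting a network}
Each splitting creates new open legs. To keep their number bounded, we divide the old open legs evenly at the same time as the sites. This is the reason for the two sets $J_1$ and $J_2$ in Theorem~\ref{thm:split}.

\begin{theorem}\label{thm:networks}
Let $J$ be a nonempty finite set of sites with at most $\Delta$ legs each, and let $\beta$ and $M$ be as in (\ref{eq:constants}). Then $V_J^H$ is spanned by the tensors of networks on $J$ of width at most $4\beta\Delta M$.
\end{theorem}
\begin{proof}
We prove a stronger statement. Let $J_1$ be a nonempty set of sites with at most $\Delta$ legs each. Let $J_2$ be a set of at most $4\beta M$ further sites with one leg each. Call a network on $J_1\cup J_2$ {\em narrow} if there is a contraction tree on $J_1$ such that at most $4\beta\Delta M$ edges leave each set $A_t$. Edges that end in $J_2$ are counted too. We claim that the narrow networks span $V_{J_1\cup J_2}^H$. The theorem is the case $J_2=\emptyset$.

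We use induction on $|J_1|$. If $|J_1|\leq2\beta$, then $J_1$ has at most $2\beta\Delta$ legs. So every network is narrow, and the claim follows from Theorem~\ref{thm:FFT}.

Let $|J_1|>2\beta$. It suffices to treat a contraction $\cX\bullet\cY$ as in Theorem~\ref{thm:split}. By condition 1, both $A\cap J_1$ and $J_1\setminus A$ are nonempty. Regard the factors of $F$ as sites with one leg. Apart from $A\cap J_1$, the number of sites of $\cX$ is at most
\[
\tfrac12|J_2|+\beta+\beta M\leq4\beta M.
\]
The same bound holds for $\cY$. By induction, $\cX$ and $\cY$ are linear combinations of narrow networks. So $\cX\bullet\cY$ is a linear combination of networks that are obtained by gluing two narrow networks along $F$.

For such a network, join the two contraction trees at a new root. If $t$ is an old node, then legs that were matched within $A_t$ stay matched within $A_t$. So the number of edges that leave $A_t$ does not increase. At the new root, every edge that leaves $J_1$ ends in $J_2$, so there are at most $4\beta M$ of them. The glued network is therefore narrow.
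\end{proof}

\begin{remark}\label{rem:onecolor}
Take $k=1$, and consider any closed tensor network with bond dimension $n$ and degrees at most $\Delta$, with arbitrary tensors at its vertices. By Theorem~\ref{thm:networks}, its value is a linear combination of the values of networks of width $O_\Delta(n^2)$ that are obtained by reconnecting the same legs. The coefficients do not depend on the tensors.
\end{remark}

\subsection{Rewriting a colored Brauer diagram}
For colored Brauer diagrams, the largest dimension can be removed from the bound.

\begin{theorem}\label{thm:upper}
For each $k\geq2$ there is a constant $C_k$ such that the following hold for every colored Brauer diagram $\bD$.
\begin{enumerate}
\item $\cT_\bD$ is a linear combination of tensors $\cT_{\bD'}$, where $\bD'$ has the same vertices and the same edges of color $k$ as $\bD$, and has width at most $C_kn_{k-1}^2$.
\item $\cT_\bD$ is a sum of $H$-invariant forms of tree rank at most $\max\{\dim V,2^{C_kn_{k-1}^2}\}$.
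\end{enumerate}
\end{theorem}
\begin{proof}
Merge the two ends of each edge of color $k$ into one site with $2(k-1)$ legs. The other colors form a network on these sites. Apply Theorem~\ref{thm:networks} to this network and the group $\OO(n_1)\times\cdots\times\OO(n_{k-1})$. Then restore the edges of color $k$ in every term, and replace each leaf of its contraction tree by a node with two leaves.

Exactly $k$ edges leave each new leaf. At every other node at most $w=O_k(n_{k-1}^2)$ edges leave, and none of them has color $k$. This proves 1. Part 2 follows from Lemma~\ref{lem:compress} with $I=\{1,\dots,k-1\}$, because $\binom{M+w}{w}\leq2^{M+w}$.
\end{proof}

\begin{corollary}
The ring of invariants of $n\times n\times n$ tensors has a generating set in which every member can be evaluated with $2^{O(n^2)}$ arithmetic operations, using real constants.
\end{corollary}
\begin{proof}
The group $H$ is defined by quadrics in $3n^2$ variables, and it acts through cubic polynomials with a finite kernel. So by \cite{Derksen} the ring is generated in degrees $d\leq2^{O(n^2)}$. By Theorem~\ref{thm:upper}, we may take generators that come from forms of tree rank $\rho\leq2^{O(n^2)}$. Such a form is evaluated by $d-1$ bilinear steps, each with $O(\rho^3)$ operations.
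\end{proof}

\section{Lower bounds}\label{sec:5}
In Subsections~\ref{sec:few} and \ref{sec:many} we take $V=\R^n\otimes\R^n\otimes\R^n$ and $H=\OO(n)^3$. Let $\Gamma_d(\rho)\subseteq\R[V]_d^H$ be the span of the polynomials $\cT\mapsto\cM\cdot\cT^{\otimes d}$, where $\cM$ is invariant and has tree rank at most $\rho$. We put $\Gamma_0(\rho)=\R$.

\subsection{Counting invariants of small tree rank}\label{sec:few}
\begin{lemma}\label{lem:length}
For $s\geq1$, the representation $\R[V]_s$ is a direct sum of at most $(32\sqrt s)^s$ irreducible representations.
\end{lemma}
\begin{proof}
Let $m_U$ be the multiplicity of the irreducible representation $U$. Then $\sum_Um_U^2$ is the dimension of $(\R[V]_s\otimes\R[V]_s)^H$. By Theorem~\ref{thm:FFT}, this space is spanned by diagrams on $2s$ vertices in which every vertex is marked with one of two tensors. Isomorphic marked diagrams give the same element.

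An automorphism of a connected diagram is determined by the image of one vertex. There are $((j-1)!!)^3$ diagrams on $j$ labeled vertices, and $((j-1)!!)^2\leq j!$. So the number of isomorphism classes of connected diagrams on $j$ vertices is at most
\[
\frac{j\,((j-1)!!)^3}{j!}\leq j\,(j-1)!!\leq2^jj^{j/2}.
\]
Each has at most $2^j$ markings. There are at most $2^{2s}$ choices for the list of sizes of the components. Hence
\[
\sum_Um_U^2\leq2^{2s}4^{2s}(2s)^s=(128s)^s.
\]
There are at most $2^s$ partitions of size at most $s$. By Subsection~\ref{sec:reps}, at most $8^s$ of the $m_U$ are nonzero. The Cauchy--Schwarz inequality gives $\sum_Um_U\leq(1024s)^{s/2}$.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $b\geq1$ be an integer. The $d$ leaves of a contraction tree can be partitioned into at most $2d/b+1$ blocks of size less than $2b$, each of the form $A_t$ or $A_t\setminus A_{t'}$ with $t'$ below $t$.
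\end{lemma}
\begin{proof}
If $d<2b$, then one block suffices. We show by induction that $2d/b-1$ blocks suffice for $d\geq b$. Let $d\geq2b$. Walk down from the root, and let $s$ be the number of leaves that are not below the current node. While $s<b$, the current node has more than $b$ leaves, so it has two children.

If both children have at least $b$ leaves, we stop. The $s$ leaves form a block if $s>0$, and we apply the induction hypothesis to the two children. This gives at most $1+2(d-s)/b-2\leq2d/b-1$ blocks.

Otherwise we move to a child with the largest number of leaves, which increases $s$ by less than $b$. If now $s\geq b$, we stop and let these $s<2b$ leaves be a block. If $d-s\geq b$, then induction gives at most $2(d-s)/b\leq2d/b-2$ blocks in total. If $d-s<b$, then the remaining leaves form a second block, and $2\leq2d/b-1$.
\end{proof}

\begin{proposition}\label{prop:few}
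For all integers $b\geq1$ and $d\geq0$ we have $\dim\Gamma_d(2^b)\leq4^b\,(2^{11}\sqrt b)^d$.
\end{proposition}
\begin{proof}
We may assume that $d\geq 1$. Let $W_s$ be the sum of all irreducible subrepresentations of $\R[V]_s$ of dimension at most $4^b$. By Lemma~\ref{lem:length}, for $1\leq s<2b$ we have
\[
\dim W_s\leq4^b\,(32\sqrt{2b})^s.
\]

Let $\cM$ be an invariant form of degree $d$ and tree rank at most $2^b$. Apply Lemma~\ref{lem:blocks} to its tree, and let $B_1,\dots,B_m$ be the blocks. The complement of $A_t\setminus A_{t'}$ is the disjoint union of $A_t^c$ and $A_{t'}$. So (\ref{eq:nested}) shows that $\dim U_{B_j}\leq4^b$ for every block.

The space $U_{B_j}$ is $H$-stable. Hence the polynomials defined by its elements lie in $W_{|B_j|}$. Since $\cM\in U_{B_1}\otimes\cdots\otimes U_{B_m}$, the polynomial of $\cM$ lies in the span of the products $W_{|B_1|}\cdots W_{|B_m|}$. There are at most $2^d$ lists of block sizes, and $m\leq2d/b+1$. Therefore
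\[
\dim\Gamma_d(2^b)\leq2^d\,(4^b)^{2d/b+1}\,(32\sqrt{2b})^d\leq4^b\,(2^{11}\sqrt b)^d.\qedhere
\]
\end{proof}

\subsection{Counting all invariants}\label{sec:many}
\begin{proposition}\label{prop:many}
Let $n\geq512$ and $t=64/n$. Then
\[
\sum_{d\leq256n^2}t^d\dim\R[V]_d^H\ \geq\ e^{0.7n^2}-1.
\]
\end{proposition}
\begin{proof}
Put $N=n^3$. By Molien's formula,
\begin{equation}\label{eq:molien}
\sum_{d\geq0}t^d\dim\R[V]_d^H=\int_H\frac{dh}{\det(I-th)},
\end{equation}
where the determinant is taken on $V$ and $dh$ is the Haar probability measure. The integrand is positive.

The group $\OO(n)$ lies in the ball of radius $\sqrt n$ in $\R^{n\times n}$. Comparing volumes shows that a maximal subset with pairwise distances greater than $\sqrt n$ has at most $3^{n^2}$ elements. The balls of radius $\sqrt n$ around these elements cover $\OO(n)$, and they all have the same Haar measure. So the set where $\|g-I\|\leq\sqrt n$ has measure at least $3^{-n^2}$. On this set $\tr(g)\geq n/2$.

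It follows that the trace of $h$ on $V$ is at least $N/8$ on a subset of $H$ of measure at least $27^{-n^2}$. For such $h$, apply the inequality of arithmetic and geometric means to the eigenvalues of $(I-th)^T(I-th)$. Since $t\leq1/8$, we get
\[
\det(I-th)^2\leq(1+t^2-t/4)^N\leq e^{-tN/8}.
\]
So (\ref{eq:molien}) is at least $27^{-n^2}e^{tN/16}=e^{(4-\log27)n^2}\geq e^{0.7n^2}$.

It remains to bound the terms of high degree. We have $2t\leq1/4$, so $(1-2t)^{-1}\leq e^{8t/3}$. Therefore
\[
\sum_{d>256n^2}t^d\dim\R[V]_d\leq2^{-256n^2}(1-2t)^{-N}\leq2^{-256n^2}e^{171n^2}\leq1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:fraction}
Let $n\geq2^{18}$ and $b=\lfloor2^{-36}n^2\rfloor$. There is a degree $d\leq256n^2$ with $\R[V]_d^H\neq0$ and
\[
\dim\Gamma_d(2^b)\leq e^{-n^2/2}\dim\R[V]_d^H.
\]
\end{proposition}
\begin{proof}
For $t=64/n$ we have $2^{11}\sqrt b\,t\leq1/2$. By Proposition~\ref{prop:few},
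\[
\sum_{d\geq0}t^d\dim\Gamma_d(2^b)\leq2\cdot4^b\leq e^{-n^2/2}\big(e^{0.7n^2}-1\big).
\]
Now compare with Proposition~\ref{prop:many}.
\end{proof}

\subsection{The main theorem}
We return to $V=\R^{n_1}\otimes\cdots\otimes\R^{n_k}$ with $n_1\leq\dots\leq n_k$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for each $k\geq3$ a constant $C_k$, such that for all $d\geq2$
\[
c\min\{d,n_{k-2}^2\}\ \leq\ w_d(V)\ \leq\ C_k\min\{d,n_{k-1}^2\}.
\]
If $n_{k-2}\geq2$, then also
\[
2^{c\,n_{k-2}^2}\ \leq\ \rho(V)\ \leq\ \max\big\{\dim V,\ 2^{C_kn_{k-1}^2}\big\}.
\]
In particular, for $V=(\R^n)^{\otimes k}$ with $k\geq3$ fixed and $n\geq2$, we have
\[
w_d(V)=\Theta(\min\{d,n^2\})\qquad\mbox{and}\qquad\log\rho(V)=\Theta(n^2).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and the fact that a diagram on $d$ vertices has $kd/2$ edges.

For the lower bounds, first consider $V'=(\R^m)^{\otimes3}$. Put $\kappa=2^{-37}$, and choose $\varepsilon\in(0,1)$ with $(4e/\varepsilon)^\varepsilon\leq2^\kappa$. For $w\leq\varepsilon m^2$ we then have
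\[
\binom{3m^2+w}{w}\leq(4e/\varepsilon)^{\varepsilon m^2}\leq2^{\kappa m^2}.
\]
Choose $m_0\geq2^{19}$ such that $m^3\leq2^{\kappa m^2}$ for all $m\geq m_0$. For such $m$ we also have $\kappa m^2\leq\lfloor2^{-36}m^2\rfloor$. By Proposition~\ref{prop:fraction}, the invariant forms of tree rank at most $2^{\kappa m^2}$ fail to span the invariants of $V'$ in some degree at most $256m^2$. By Lemma~\ref{lem:compress}, the diagrams of width at most $\varepsilon m^2$ fail in the same degree.

Now let $m\leq n_{k-2}$. Embed $V'$ in $V$ by using one coordinate in each of the first $k-3$ modes and $m$ coordinates in each of the last three. The restriction of $\cP_\bD$ to $V'$ is the invariant of the diagram obtained by deleting the first $k-3$ colors. So every invariant of $V'$ is the restriction of an invariant of $V$ of the same degree. Restriction increases neither the width nor the tree rank.

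Take $m=\min\{n_{k-2},\lfloor\sqrt d/16\rfloor\}$. If $m\geq m_0$, then we get
\[
w_d(V)>\varepsilon m^2\geq\varepsilon\min\{n_{k-2}^2,\,d/1024\}.
\]
If $m<m_0$, then $\min\{d,n_{k-2}^2\}\leq256m_0^2$. Since $w_d(V)\geq1$, the bound holds for small enough $c$.

Finally take $m=n_{k-2}$. If $m\geq m_0$, then $\rho(V)>2^{\kappa m^2}$. Suppose that $2\leq m<m_0$. The representation $V$ is irreducible, so a nonzero invariant form of positive degree has rank $\dim V\geq2$ at every leaf. Hence $\rho(V)\geq2\geq2^{cm^2}$ for small enough $c$.
\end{proof}

\begin{remark}
The bound $O_\Delta(n^2)$ in Remark~\ref{rem:onecolor} is also optimal for $\Delta\geq3$. Choose three orthogonal subspaces of $\R^n$ of dimension $\lfloor n/3\rfloor$, and use tensors that lie in their tensor product. A network that joins legs in different positions then vanishes. The remaining networks are colored Brauer diagrams, to which Theorem~\ref{thm:main} applies.
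\end{remark}

\section{Conclusion}
For $n\times n\times n$ tensors, the order of the intermediate results that is needed to compute all invariant features grows linearly with the degree until the degree reaches about $n^2$. After that it stays of order $n^2$. If the intermediate results are compressed, then length $2^{\Theta(n^2)}$ is necessary and sufficient for generating the ring by invariant multilinear forms.

Several questions remain. We have not tried to optimize the constants, and we have no useful bound on the number of narrow diagrams that are needed to express a given diagram. Our lower bounds concern generating the invariants, and they say nothing about the weaker task of separating orbits. Finally, for $p\times q\times r$ tensors with $p$ much smaller than $q$, the two sides of (\ref{eq:introwidth}) do not match. We do not know whether the width stays bounded when $p$ is fixed and $q$ and $r$ grow. A version of Theorem~\ref{thm:split} for ordered sites, in which $A$ is a union of boundedly many intervals, seems to be what is needed. For a torus, such a statement follows from the necklace splitting theorem \cite{Alon}.

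\end{document}
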